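\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\title{\Large A Simpler Convergence Proof for Stochastic Multi-Gradient Descent:\\
One Square and One Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic multi-gradient descent (SMG) treats $M$ smooth nonconvex objectives by
stepping against the shortest convex combination of their mini-batch gradients.
\citet{chen2026} bounded its expected squared Pareto-stationarity (PS) measure for
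general stepsize and batch-size schedules, and deduced the rate
$\widetilde O(T^{-1})$ for linearly growing batches. This note gives a simpler,
self-contained proof of that theorem. The hypotheses are unchanged, and the
constants $8$ and $4+2M$ in the bound drop to $6$ and $2+2M$.

\begin{center}
\fbox{\parbox{0.92\linewidth}{%
The proof never estimates the length of the stochastic direction. It completes a
square in the descent inequality and reaches the PS measure from that square by one
application of Cauchy--Schwarz. Young's inequality and the Lipschitz continuity of
the PS measure, the key lemma of the earlier proof, are not needed.}}
\end{center}

The same device handles stepsizes twice as large. An example shows that the noise
coefficient cannot be reduced below $M-1$.
\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020):} 90C29, 90C15, 90C26.

\noindent{\bf Keywords:} multi-objective optimization, stochastic multi-gradient
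descent, Pareto stationarity, mini-batches.

\section{Introduction}
\label{sec:intro}

In multi-objective optimization, a single update must serve several objectives whose
gradients may point in different directions. The multi-gradient descent algorithm
(MGDA) moves against the shortest vector in the convex hull of the gradients
\citep{fliege2000,desideri2012}. Its stochastic version, SMG, applies the same rule
to sampled gradients \citep{mercier2018,liu2024}. The rule is nonlinear, so unbiased
gradients can produce a biased direction.

Earlier analyses control this effect through a continuity property of the MGDA
subproblem. \citet{chen2024} use H\"older continuity of its solution and obtain the
rate $\widetilde O(T^{-1/4})$ after $T$ iterations with linearly growing batches,
where $\widetilde O$ omits logarithms. \citet[Theorem~1]{chen2026} uses Lipschitz
continuity of the norm of the solution and obtains $\widetilde O(T^{-1})$. That proof
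has two stages: it shows that the stochastic direction is short on average, and then
transfers this information to the full-batch problem. This note proves the same
theorem, with smaller constants, in one stage and without a continuity lemma.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:convergence} proves the
theorem and compares the two arguments. Section~\ref{sec:related} discusses earlier
work, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:lower} shows that
the dependence on $M$ is necessary.

\section{Problem setting and notation}
\label{sec:setting}

We work in the setting of \citet{chen2026}. There are $M\geq2$ objectives, indexed by
$[M]:=\{1,\ldots,M\}$, and a finite dataset $S=(z_1,\ldots,z_n)$. Datum $z$
contributes a loss $f_{z,j}:\R^p\to\R$ to objective $j$. We write $f_{S,j}$ and
$f_{Z,j}$ for the averages of these losses over $S$ and over a mini-batch $Z$. The
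probability simplex in $\R^M$ is $\Delta^M$, and vector norms are Euclidean.
Table~\ref{tab:notation} lists the symbols that appear in the proof.

\begin{table}[ht]
\centering\small
\caption{Notation at a fixed iteration $t$.}
\label{tab:notation}
\smallskip
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$q_{t,j}=\nabla f_{Z_t,j}(x_t)$ & Sampled gradient of objective $j$.\\
$\xi_j=q_{t,j}-\nabla f_{S,j}(x_t)$ & Error in that gradient.\\
$w=\lambda_t,\quad d=d_t$ & Weight vector and direction computed by SMG.\\
$D_j=\big(f_{S,j}(x_t)-f_{S,j}(x_{t+1})\big)/\alpha_t$
  & Decrease of objective $j$ per unit stepsize (possibly negative).\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}[Squared empirical PS measure]
For $x\in\R^p$, set
\begin{equation}
 R_S(x):=\min_{\lambda\in\Delta^M}
 \Big\|\sum_{j=1}^M\lambda_j\nabla f_{S,j}(x)\Big\|^2 .
 \label{eq:R}
\end{equation}
The zeros of $R_S$ are called Pareto-stationary points.
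\end{definition}

\subsection{Stochastic multi-gradient descent}

The inputs are a starting point $x_0$, a horizon $T\geq1$, stepsizes $\alpha_t>0$,
and batch sizes $|Z_t|\geq1$, all deterministic. For $t=0,\ldots,T-1$, SMG draws a
mini-batch $Z_t$, forms the matrix $Q_t$ with columns
$q_{t,j}:=\nabla f_{Z_t,j}(x_t)$, and sets
\begin{equation}
 \lambda_t\in\argmin_{\lambda\in\Delta^M}\|Q_t\lambda\|^2,
 \qquad d_t:=-Q_t\lambda_t,
 \qquad x_{t+1}:=x_t+\alpha_td_t .
 \label{eq:smg}
\end{equation}
It returns $x_\tau$, where $\tau\in\{0,\ldots,T-1\}$ is independent of the batches
and $\Pr(\tau=t)$ is proportional to $\alpha_t$.

A compact convex set has only one shortest vector, so the batches determine the
iterates, however $\lambda_t$ is selected. There are finitely many possible batch
sequences, so every expectation below is a finite sum. Let $\E_t$ denote expectation
conditional on $Z_0,\ldots,Z_{t-1}$.

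\begin{assumption}[Objectives]
\label{ass:smooth}
Each loss $f_{z,j}$, and hence each $f_{S,j}$, has an $L$-Lipschitz gradient. Each
initial gap $\delta_j:=f_{S,j}(x_0)-\inf_xf_{S,j}(x)$ is finite.
\end{assumption}

\begin{assumption}[Sampling]
\label{ass:oracle}
Each batch consists of fresh independent uniform draws from $S$, so that
$\E_t[q_{t,j}]=\nabla f_{S,j}(x_t)$. For some $\sigma\geq0$ and all $t$ and $j$,
\[
 \E_t\big[\|q_{t,j}-\nabla f_{S,j}(x_t)\|^2\big]\leq\sigma^2/|Z_t| .
\]
\end{assumption}

\subsection{An auxiliary lemma}

Fix an iteration $t$ and a realization of the batches, and define $\xi_j$, $w$, $d$,
and $D_j$ as in Table~\ref{tab:notation}. The only preparation needed is the
classical descent estimate for MGDA, with the gradient error left in place.

\begin{lemma}[Descent estimate]
\label{lem:descent}
For every $j\in[M]$,
\[
 D_j\geq\Big(1-\frac{L\alpha_t}{2}\Big)\|d\|^2+\langle\xi_j,d\rangle .
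\]
\end{lemma}

\begin{proof}
By \eqref{eq:smg}, the function $s\mapsto\|(1-s)(-d)+sq_{t,j}\|^2$ on $[0,1]$ is
smallest at $s=0$. Its derivative there is nonnegative, which says that
$-\langle q_{t,j},d\rangle\geq\|d\|^2$. Insert this into the standard quadratic bound
for a function with $L$-Lipschitz gradient \citep[Lemma~1.2.3]{nesterov2004}, which
here reads
$D_j\geq-\langle q_{t,j}-\xi_j,d\rangle-\frac{L\alpha_t}{2}\|d\|^2$.
\end{proof}

\section{Convergence to empirical Pareto stationarity}
\label{sec:convergence}

The schedules enter the bound through the two sums
\[
 A_T:=\sum_{t=0}^{T-1}\alpha_t,
 \qquad
 V_T:=\sum_{t=0}^{T-1}\frac{\alpha_t}{|Z_t|}.
\]
Theorem~1 of \citet{chen2026} is the following statement with the larger numerator
$8\delta_m+(4+2M)\sigma^2V_T$.

\begin{theorem}[Convergence for general schedules]
\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:oracle} hold, and let
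$0<\alpha_t\leq1/(2L)$ for all $t$. Then, for every $m\in[M]$ and $T\geq1$,
\begin{equation}
 \min_{0\leq t<T}\E[R_S(x_t)]
 \leq\frac1{A_T}\sum_{t=0}^{T-1}\alpha_t\E[R_S(x_t)]
 =\E[R_S(x_\tau)]
 \leq\frac{6\delta_m+(2+2M)\sigma^2V_T}{A_T}.
 \label{eq:main}
\end{equation}
In particular, $\E[R_S(x_\tau)]\to0$ if $A_T\to\infty$ and $V_T/A_T\to0$.
\end{theorem}

\begin{proof}
Fix $t$ and put $h:=\frac32d+\xi_m$. Since $1-L\alpha_t/2\geq\frac34$,
Lemma~\ref{lem:descent} gives
\begin{equation}
 \|h\|^2
 =3\Big(\tfrac34\|d\|^2+\langle\xi_m,d\rangle\Big)+\|\xi_m\|^2
 \leq3D_m+\|\xi_m\|^2 .
 \label{eq:square}
\end{equation}
Because $d=-\sum_jw_jq_{t,j}$, the true gradients satisfy the identity
\begin{equation}
 -\sum_{j}w_j\nabla f_{S,j}(x_t)
 =d+\sum_jw_j\xi_j
 =\tfrac23h+\big(w_m-\tfrac23\big)\xi_m+\sum_{j\neq m}w_j\xi_j .
 \label{eq:identity}
\end{equation}
As $w\in\Delta^M$, the left side has squared norm at least $R_S(x_t)$, and the
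squares of the coefficients on the right sum to $\frac89+\|w\|^2-\frac43w_m<2$.
Cauchy--Schwarz, in the form
$\|\sum_ic_iv_i\|^2\leq\sum_ic_i^2\sum_i\|v_i\|^2$, and \eqref{eq:square} now give
\begin{equation}
 R_S(x_t)
 \leq2\Big(\|h\|^2+\sum_{j=1}^M\|\xi_j\|^2\Big)
 \leq6D_m+2\|\xi_m\|^2+2\sum_{j=1}^M\|\xi_j\|^2 .
 \label{eq:onestep}
\end{equation}
Multiply by $\alpha_t$, sum over $t$, and take expectations. The terms $\alpha_tD_m$
telescope to $f_{S,m}(x_0)-f_{S,m}(x_T)\leq\delta_m$, and
$\E\|\xi_j\|^2\leq\sigma^2/|Z_t|$ for each $j$. This proves the last inequality in
\eqref{eq:main}. The equality is the definition of the law of $\tau$, and the first
inequality compares a minimum with an average.
\end{proof}

\begin{corollary}[Convergence for growing batches]
\label{cor:batches}
In Theorem~\ref{thm:main}, let $\alpha_t=\alpha$ be constant. Then
\[
 \E\Big[\min_{0\leq t<T}R_S(x_t)\Big]
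 \leq\min_{0\leq t<T}\E[R_S(x_t)]
 \leq\E[R_S(x_\tau)]
 \leq\frac{6\delta_m}{\alpha T}
 +\frac{(2+2M)\sigma^2}{T}\sum_{t=0}^{T-1}\frac1{|Z_t|}.
\]
The right side tends to zero if $|Z_t|\to\infty$. If $|Z_t|\geq b(t+1)$ with $b>0$,
it is at most
\[
 \frac{6\delta_m}{\alpha T}+\frac{(2+2M)\sigma^2(1+\log T)}{bT}
 =\widetilde O\Big(\frac MT\Big).
\]
\end{corollary}

\begin{proof}
The first inequality is monotonicity of expectation. The other two are
\eqref{eq:main} with $A_T=\alpha T$ and $V_T=\alpha\sum_{t<T}|Z_t|^{-1}$. Finally,
averages of a null sequence tend to zero, and $\sum_{t<T}(t+1)^{-1}\leq1+\log T$.
\end{proof}

\begin{remark}[Why the proof is simpler]
The argument of \citet{chen2026} passes through $\|d\|$, the distance from $d$ to the
origin. However, Lemma~\ref{lem:descent} confines $d$ to a ball centered at
$-\frac23\xi_m$, and what we need to bound is the distance from $d$ to
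$-\sum_jw_j\xi_j$. Moving the center to the origin costs one estimate, and moving it
away again costs a second. Identity~\eqref{eq:identity} goes directly from one center
to the other.

The direct route also preserves a cancellation: the two occurrences of $\xi_m$ have
opposite signs and merge into the coefficient $w_m-\frac23$. Retuning the two-stage
argument does not recover this. At $L\alpha_t=\frac12$, Young's inequality
$|\langle\xi_m,d\rangle|\leq\eta\|d\|^2+\|\xi_m\|^2/(4\eta)$ with $0<\eta<\frac34$
gives a bound on $\|d\|^2$ in which $\|\xi_m\|^2$ has coefficient
$1/(\eta(3-4\eta))\geq\frac{16}9$. Squaring the Lipschitz estimate below with weights
$1+s$ and $1+1/s$, where $s>0$, then leaves a noise coefficient of at least
$\frac{16}9(1+s)+(1+1/s)M\geq(\frac43+\sqrt M)^2$. For two objectives this exceeds
$7.5$, whereas \eqref{eq:main} has $6$.
\end{remark}

\medskip
\noindent\textbf{The two proofs side by side.}
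Both proofs start from the two inequalities combined in Lemma~\ref{lem:descent}, and
both end by telescoping one objective. The table shows what lies between. Here
$E:=[\xi_1,\ldots,\xi_M]$, with spectral norm $\|E\|_2$ and Frobenius norm $\|E\|_F$.

\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{p{0.15\linewidth}p{0.33\linewidth}p{0.42\linewidth}}
\toprule
 & This note & \citet{chen2026}\\
\midrule
Cross term
 & Kept exactly, inside $\|h\|^2$.
 & Removed by Young's inequality, giving $\|d\|^2\leq4D_m+2\|\xi_m\|^2$.\\
Continuity lemma
 & None.
 & $\sqrt{R_S(x_t)}\leq\|d\|+\|E\|_F$, from a feasible weight, the triangle
   inequality, $\|Ew\|\leq\|E\|_2$, and $\|E\|_2\leq\|E\|_F$.\\
Bound on $R_S$
 & A feasible weight and Cauchy--Schwarz.
 & The lemma is squared using $(a+b)^2\leq2a^2+2b^2$.\\
Numerator
 & $6\delta_m+(2+2M)\sigma^2V_T$
 & $8\delta_m+(4+2M)\sigma^2V_T$\\
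\bottomrule
\end{tabular}
\end{center}

\begin{remark}[Two refinements for larger stepsizes]
\label{rem:refinements}
Neither refinement is needed for Theorem~\ref{thm:main}. Suppose only that
$0<\alpha_t\leq1/L$. Completing the square in Lemma~\ref{lem:descent} then gives
\begin{equation}
 \|d+\xi_j\|^2\leq2D_j+\|\xi_j\|^2,\qquad j\in[M].
 \label{eq:square2}
\end{equation}

\noindent\textbf{1) Averaging the weight.}
Fix one minimizer in \eqref{eq:smg} for each possible $Q_t$. The vector
$\bar w:=\E_t[w]$ lies in $\Delta^M$, and $\E_t[\xi_m]=0$, so
\[
 -\sum_j\bar w_j\nabla f_{S,j}(x_t)=\E_t\Big[(d+\xi_m)+\sum_jw_j\xi_j\Big].
\]
Jensen's inequality and Cauchy--Schwarz, with $1+\|w\|^2\leq2$, give
$R_S(x_t)\leq2\,\E_t\big[\|d+\xi_m\|^2+\sum_j\|\xi_j\|^2\big]$. Applying
\eqref{eq:square2} and summing as before, we obtain for every $m\in[M]$
\begin{equation}
 \E[R_S(x_\tau)]\leq\frac{4\delta_m+(2+2M)\sigma^2V_T}{A_T}.
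 \label{eq:averaged}
\end{equation}

\noindent\textbf{2) Using all the objectives.}
The vector in \eqref{eq:identity} equals the convex combination
$\sum_jw_j(d+\xi_j)$. Hence
$R_S(x_t)\leq\max_j\|d+\xi_j\|^2\leq\sum_j\|d+\xi_j\|^2$. Applying
\eqref{eq:square2} to every $j$ and summing as before yields
\begin{equation}
 \E[R_S(x_\tau)]\leq\frac{2\sum_{j=1}^M\delta_j+M\sigma^2V_T}{A_T}.
 \label{eq:all}
\end{equation}
This bound involves all the initial gaps. In exchange, its noise coefficient is within
$1$ of the best possible (Appendix~\ref{app:lower}).
\end{remark}

\section{Related work}
\label{sec:related}

\paragraph{Stochastic MGDA.}
\citet{mercier2018} introduce a stochastic form of MGDA. \citet{liu2024} analyze
growing batches under the hypothesis that the optimal weights are Lipschitz in the
gradients, and \citet{zhou2022} show that this hypothesis can fail. \citet{chen2024}
replace it by H\"older continuity of the direction, a property studied by
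\citet{svaiter2018}. \citet{huang2026} obtain Lipschitz continuity of the direction
under extra regularity. The closest work is \citet{chen2026}. Theorem~\ref{thm:main}
and Corollary~\ref{cor:batches}, apart from their constants, are due to that paper,
whose argument is the simplest earlier proof we know. The theorem is restated in the
tutorial of \citet{jiang2026}. In other settings, \citet{yang2026} treats adaptive
batches under a relative-error condition, and \citet{zhuo2026} treat a clipped
variance-reduced method, with a descent term given by the squared length of the
stochastic direction.

\paragraph{Origins of the ingredients.}
The optimality inequality in Lemma~\ref{lem:descent} is classical
\citep{fliege2000,desideri2012} and is also Lemma~1 of \citet{chen2026}. Combining
the true gradients with the algorithm's own weights is standard; see, for example,
\citet{fernando2023}. The same comparison occurs inside the proof of the Lipschitz
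lemma of \citet{chen2026}, and the momentum appendix of that paper uses finiteness of
the sample space as we do. For a single objective, $d+\xi_1$ is the negative gradient,
and \eqref{eq:square2} becomes the familiar inequality for gradient descent with
errors \citep[see][Lemma~2]{li2021}. That inequality suggested keeping the square
intact. The randomized output follows \citet{ghadimi2013}. What this note adds is the
passage \eqref{eq:square}--\eqref{eq:onestep} from the completed square to the PS
measure, together with the variants in Remark~\ref{rem:refinements}.

\section{Conclusion}
\label{sec:conclusion}

The convergence theorem for SMG follows from the classical descent estimate by
completing one square and applying Cauchy--Schwarz once. No continuity lemma for the
MGDA subproblem is required, and both constants improve. The separate results of
\citet{chen2026} on momentum methods are not treated here.

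\appendix
\section{A lower bound for the noise coefficient}
\label{app:lower}

SMG with a fixed batch size is known not to converge in general \citep{zhou2022}. The
following example measures this failure in terms of $M$. Let $p=1$ and
$S=(1,\ldots,M)$, and set
\[
 f_{z,j}(x):=\tfrac12x^2+\big(1-M\,\mathbf 1\{z=j\}\big)x .
\]
Every empirical objective equals $x^2/2$. Assumptions~\ref{ass:smooth}
and~\ref{ass:oracle} hold with $L=1$ and
\[
 \sigma^2=\frac{(M-1)^2}{M}+\frac{M-1}{M}=M-1 .
\]
Run SMG from $x_0=M-1$ with a constant stepsize and batches of size one. Whichever
datum $z$ is drawn, $f_{z,z}'(x_0)=0$. The shortest convex combination of the sampled
gradients is therefore zero, and the iterate never moves. Hence
\[
 \E[R_S(x_\tau)]=(M-1)^2=(M-1)\sigma^2
 \qquad\text{for every }T,
\]
while $V_T=A_T\to\infty$. Any bound of the form $(C+K\sigma^2V_T)/A_T$, with $C$ and
$K$ independent of $T$, must thus have $K\geq M-1$.

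\end{document}
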